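# Minimax optimal neural network regression estimates for sums of ridge functions on finite designs

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression function is to be estimated from $n$ i.i.d. observations with bounded response and finitely supported design in $\mathbb R^d$. It is assumed to be a sum of $d^*$ ridge functions with unknown directions, where the $j$th projection of the design takes at most $K_j$ values. A neural network estimate with one hidden layer is constructed whose expected $L_2$ error is at most of order $\sum_j(K_j+d\log K_j)/n$. This improves the bound $d\log(n)\sum_jK_j/n$ of Hamers and Kohler (2006), and neither $d^*$ nor the $K_j$ have to be known. Unless the $K_j$ are very small, the new bound is shown to be minimax optimal whenever $d^*$ is polynomial in $d$. For fixed $d$ the minimax risk is determined up to constants for all values of the other parameters. If all $K_j$ equal $K$, its order is $\min\{n,\,d^*K,\,K^{(d+1)/2}\}/n$.

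**Keywords** Neural networks · Projection pursuit · Finite design · Minimax risk · Adaptation

## 1 Introduction

A feedforward neural network with one hidden layer of $k$ neurons computes a function

$$f(x)=c_0+\sum_{i=1}^k c_i\,\sigma(a_i^Tx+b_i)\qquad(x\in\mathbb R^d).$$

In this article $\sigma:\mathbb R\to[0,1]$ is an arbitrary squashing function, i.e., it is nondecreasing with limits $0$ at $-\infty$ and $1$ at $\infty$. Each neuron depends on $x$ through one projection only, which makes such networks a natural tool for dimension reduction.

We apply them to regression estimation. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with values in $\mathbb R^d\times[-L,L]$, let $\mu$ be the distribution of $X$, and put $m(x)=\mathbf E\{Y|X=x\}$. An estimate $m_n$ based on the first $n$ observations is judged by its $L_2$ error $\int|m_n-m|^2d\mu$. Throughout, $\mu$ has finite support.

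For a support of $K$ points the minimax error has order $K/n$ (Hamers and Kohler 2004). Since $K$ may be exponential in $d$, one imposes structure on $m$, such as additivity (Stone 1985) or the projection pursuit model of Friedman and Stuetzle (1981),

$$m(x)=m_1(\beta_1^Tx)+\dots+m_{d^*}(\beta_{d^*}^Tx).\tag{1}$$

Suppose that $\beta_j^TX$ takes $K_j$ values, $|m_j|\le L$ and $L\ge1$. Hamers and Kohler (2006, Theorem 2.3) proved that a truncated least squares network with $\sum_j(K_j-1)$ neurons has expected $L_2$ error at most

$$101L^2(2d+5)\log(48eL^2n^3)\cdot\frac{K_1+\dots+K_{d^*}}{n}.\tag{2}$$

Later work on networks under (1) and under more general composition models includes Bauer and Kohler (2019), Braun et al. (2019), Schmidt-Hieber (2020) and Kohler and Langer (2021). It concerns smooth components and rates in $n$ for fixed $d$. Biau (2026) obtains nonasymptotic minimax bounds on a particular finite domain under a smoothness condition. For a known linear space of dimension $D$, Forster and Warmuth (2002) and Mourtada et al. (2021) achieve the order $D/n$ for every design. This removes the factor $d\log n$ from (2) if the directions and the values of the projections are known. For unknown directions we know of no sharper bound than (2) in the literature, and of no matching lower bound.

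We show that the logarithm of $n$ is unnecessary and that an unknown direction costs $d\log K_j$ rather than $dK_j$. We also find that the problem stops getting harder once $d^*$ is large. The reason is geometric: on any finite subset of $\mathbb R^d$, all ridge functions with at most $K$ projected values together span a space of dimension at most $(1100K)^{(d+1)/2}$. Lower bounds show that both effects are captured sharply. Our estimate differs from that of Hamers and Kohler in that the inner weights are read off from coincidences among the design points. Some such change is unavoidable (cf. Remark 2).

### 1.1 Notation

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. For a set $A$, $|A|$ is its cardinality, $I_A$ its indicator function, and $\beta^TA=\{\beta^Tx:x\in A\}$. Logarithms without a base are natural. The unit vectors are $e_1,e_2,\dots$, the components of $x$ are $x^{(j)}$, and $\|x\|$ is the Euclidean norm. The distance from $\alpha\in\mathbb R$ to the nearest integer is $\langle\alpha\rangle$.

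### 1.2 Outline

Section 2 defines the estimate and presents the results. The dimension bound is proved in Sect. 3, and Sect. 4 treats the choice among least squares estimates. Section 5 studies which functions our networks and sums of ridge functions can represent. These parts are combined in Sect. 6.

## 2 Main results

Let $L>0$ and $d,d^*,K_1,\dots,K_{d^*}\in\mathbb N$. Denote by $\mathcal P$ the class of distributions of $(X,Y)$ for which $\operatorname{supp}(X)$ is finite, $|Y|\le L$ a.s., and (1) holds on $\operatorname{supp}(X)$ for some $m_j:\mathbb R\to[-L,L]$ and $\beta_j\in\mathbb R^d$ with $|\operatorname{supp}(\beta_j^TX)|\le K_j$. The minimax risk is

$$\mathcal R_n=\inf_{\hat m_n}\sup_{\mathcal P}\mathbf E\int|\hat m_n-m|^2d\mu,$$

where the infimum is over all estimates.

Our estimate uses only the data, $L$ and $\sigma$. For $n\le2$ put $m_n=0$. Otherwise let $n_1=\lfloor n/3\rfloor$ and $A=\{X_1,\dots,X_{n_1}\}$, and proceed as follows.

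*Inner weights.* For a linear subspace $W\subseteq\mathbb R^d$ let $k=k(W,A)$ be the number of cosets of $W$ which meet $A$. As $W^\perp$ is not a finite union of proper subspaces, there is an $a\in W^\perp$ for which $a^Tx$ takes different values $v_1<\dots<v_k$ on these cosets. The *neurons of $W$* are

$$\sigma\big(\lambda\,(a^Tx-(v_i+v_{i+1})/2)\big)\qquad(i=1,\dots,k-1).$$

Here $\lambda$ is so large that they and the constant $1$ are linearly independent on $A$. This is possible because their limits for $\lambda\to\infty$ have this property. On $A+W$ these $k$ functions therefore span all functions which are constant on cosets of $W$.

*Outer weights.* For a finite family $S$ of subspaces put

$$G_S=\bigcap_{W\in S}(A+W),\qquad G_\emptyset=\mathbb R^d.$$

Regard $1$ and the neurons of all $W\in S$ as functions on $G_S$, and select among them a basis of their span which contains $1$. Let $D_S$ be its size. The linear combinations of the selected functions form a space $\mathcal F_S$ of networks with $D_S-1$ neurons. Fit the outer weights by least squares to those $(X_i,Y_i)$ with $n_1<i\le2n_1$ and $X_i\in G_S$, taking the solution of minimal norm. Truncation at $\pm L$ gives $m_{n,S}$.

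*Choice of the network.* Let $\mathcal W(A)$ be the set of subspaces spanned by subsets of $A-A$, and let $\mathcal W_t(A)=\{W\in\mathcal W(A):k(W,A)\le t\}$. For each $t\in\{0,\dots,n\}$ and $T\subseteq\mathcal W(A)$ we form a candidate $(S,\Delta)$ with

$$S=\mathcal W_t(A)\cup T,\qquad \Delta=t+(2d+2)\sum_{W\in T}\log k(W,A).\tag{3}$$

We add the two candidates $S=\{e_1^\perp,\dots,e_d^\perp\}$ and $S=\{\{0\}\}$, both with $\Delta=0$. Finally, $m_n=m_{n,S}$ for a candidate which minimizes

$$\sum_{i=2n_1+1}^n|m_{n,S}(X_i)-Y_i|^2+4L^2\Delta.\tag{4}$$

For $t\in\mathbb N_0$ set

$$r_d(t)=\min\Big\{\binom{d+t}{d},\ \big(1100(t+1)\big)^{(d+1)/2}\Big\}.$$

**Theorem 2.1** *For all $n,d^*,K_1,\dots,K_{d^*}\in\mathbb N$ and every distribution in $\mathcal P$,*

$$\mathbf E\int|m_n-m|^2d\mu\le\frac{200L^2}{n}\min_{t\in\mathbb N_0}\Big\{r_d(t)+\sum_{j:K_j>t}(K_j+d\log K_j)\Big\}.\tag{5}$$

*The condition $|m_j|\le L$ is not needed. Moreover, the minimum may be replaced by $\sum_{j=1}^d|\operatorname{supp}(X^{(j)})|$ if $m$ is additive, and by $|\operatorname{supp}(X)|$ for arbitrary $m$.*

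Taking $t=0$ and using $\log K\le K/e$, we see that (5) is at most $200L^2(2+d/e)\sum_jK_j/n$. So it is smaller than (2) by at least the factor $\log(48eL^2n^3)$, for all values of the parameters. If $K_j\ge d\log K_j$ for all $j$, a further factor of order $d$ is gained. The last two bounds of the theorem are essentially known for estimates designed for those cases. They are included because the same $m_n$ achieves them.

The next theorem shows that (5) has the right dependence on the dimension.

**Theorem 2.2** *Let $s\in\mathbb N$, $d^*\le d^s$ and $K_j\ge s+2$ for all $j$. Put $\Phi=\sum_j(K_j+d\log K_j)$. Then for all $n\in\mathbb N$*

$$c_1L^2\min\{1,\Phi/n\}\le\mathcal R_n\le200L^2\min\{1,\Phi/n\},$$

*where $c_1>0$ depends only on $s$.*

If the constants may depend on $d$, no restriction is needed.

**Theorem 2.3** *Put $\Psi=\min_{t\in\mathbb N}\{t^{(d+1)/2}+\sum_{j:K_j>t}K_j\}$. Then for all $n,d^*,K_1,\dots,K_{d^*}\in\mathbb N$*

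$$c_2L^2\min\{1,\Psi/n\}\le\mathcal R_n\le c_3L^2\min\{1,\Psi/n\},$$

*where $c_2,c_3>0$ depend only on $d$.*

In both theorems the order is attained by $m_n$. If all $K_j$ equal $K$, then $\Psi=\min\{1+d^*K,K^{(d+1)/2}\}$. Thus for large $n$ the risk grows linearly in $d^*$ up to $d^*\approx K^{(d-1)/2}$ and keeps its order from there on.

*Remark 1* The condition $K_j\ge s+2$ in Theorem 2.2 cannot be relaxed to $K_j\ge s+1$. If all $K_j$ equal $s+1$, then $m$ agrees on $\operatorname{supp}(X)$ with a polynomial of degree at most $s$. Lemma 4.1 below gives $\mathcal R_n\le8L^2\binom{d+s}{s}/n$, whereas $\Phi\ge d^{s+1}\log2$ for $d^*=d^s$.

*Remark 2* For the estimate of Hamers and Kohler (2006) the factor $d$ in (2) is really present. Let $d=2h\ge4$, let $X$ be uniform on the $N=h^2$ points $(e_i,e_l)\in\mathbb R^h\times\mathbb R^h$, and let $Y$ be uniform on $\{-L,L\}$ and independent of $X$. Then $m=0$ is additive with $K_j=2$, and our error is at most $400L^2d/n$. Let $\tilde m_n$ be their least squares network with $d$ neurons (assumed to exist, as in their paper) and $\bar m_n$ its truncation.

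Write $\bar Y(x)$ for the mean response at $x$ and $\|\cdot\|_n$ for the empirical $L_2$ norm, so that $\tilde m_n$ minimizes $\|f-\bar Y\|_n$. With one neuron for each $i$, any indicator function on the support can be approximated arbitrarily well. With $c=L\sqrt{2N/(\pi n)}$ and $n$ large, it follows that

$$\|\bar Y\|_n-\|\bar Y-cI_{\{\bar Y>0\}}\|_n\le\|\tilde m_n\|_n\le2\|\bar Y\|_n.$$

So the truncation is inactive on the support with probability tending to one. Multiplied by $\sqrt n/L$, the left side converges in distribution to $\|Z\|-\|Z'\|$. Here $Z$ is standard normal in $\mathbb R^N$ and $Z'_x=Z_x-\sqrt{2/\pi}\,I_{\{Z_x>0\}}$, so that $\mathbf E\|Z'\|^2=(1-1/\pi)N$. The empirical frequencies converge to $1/N$, and Fatou's lemma and Minkowski's inequality yield

$$\liminf_{n\to\infty}\ n\,\mathbf E\int|\bar m_n-m|^2d\mu\ge\big(1-\sqrt{1-1/\pi}\big)^2L^2d^2/4.$$

*Remark 3* If the $K_j$ are known, one may keep only the candidates (3) with $t=0$ and $\sum_{W\in T}(k(W,A)-1)\le\sum_j(K_j-1)$. The network then has no more neurons than the one in (2), and the proof of (5) with $t=0$ is unchanged. Our outer weights are not bounded, and we do not claim that $m_n$ can be computed efficiently. Outside the range of Theorem 2.2 we do not determine how the minimax risk depends on $d$.

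## 3 A bound on the dimension of spaces of ridge functions

For a finite nonempty set $B\subset\mathbb R^d$ and $K\in\mathbb N$, let $V_K(B)$ be the linear span of all functions $x\mapsto g(\beta^Tx)$ on $B$, where $g$ is arbitrary and $|\beta^TB|\le K$. We need the packing bound of Haussler (1995, Corollary 1).

**Lemma 3.1** *Let $0<\epsilon\le1$, and let $U\subseteq\{0,1\}^k$ have VC dimension at most $d$. If any two elements of $U$ differ in at least $\epsilon k$ coordinates, then $|U|\le e(d+1)(2e/\epsilon)^d$.*

**Theorem 3.1** *For every finite nonempty $B\subset\mathbb R^d$ and every $K\in\mathbb N$,*

$$\dim V_K(B)\le\min\Big\{\binom{d+K-1}{d},\,(1100K)^{(d+1)/2}\Big\}=r_d(K-1).$$

The first bound is the usual polynomial argument (see, e.g., Alon and Solymosi 2021) and has order $K^d$. For the second we use the crossing distance of Chazelle and Welzl (1989). Counting coincidences among nearby points inside an induction on the dimension is an idea used by Solymosi and Vu (2008) for distinct distances.

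*Proof* On at most $K$ points $g$ agrees with a polynomial of degree at most $K-1$, which gives the first bound. We prove the second by induction on $d$. For $d=1$, either $|B|\le K$ or only $\beta=0$ is allowed, so the dimension is at most $K$.

Let $d\ge2$, $N=\dim V_K(B)$, $R=(1100K)^{d/2}$ and $p=R/N$. If $p>1/16$, then $N<16R\le(1100K)^{(d+1)/2}$. So assume $p\le1/16$. Choose a basis $g_i(\beta_i^Tx)$, $i=1,\dots,N$, of $V_K(B)$ with $|\beta_i^TB|\le K$.

*Step 1.* For different $x,y\in B$,

$$|\{i:\beta_i^Tx=\beta_i^Ty\}|\le R=pN.\tag{6}$$

Indeed, let $\pi$ be the orthogonal projection onto $(x-y)^\perp\cong\mathbb R^{d-1}$. The basis functions counted in (6) factor through $\pi$ and yield linearly independent elements of $V_K(\pi B)$. The induction hypothesis applies to this space.

*Step 2.* Let $\rho_i(x)\in\{1,\dots,K\}$ be the position of $\beta_i^Tx$ in the increasingly ordered set $\beta_i^TB$, and put

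$$\rho(x,y)=\frac1N\sum_{i=1}^N|\rho_i(x)-\rho_i(y)|,\qquad u=\frac1{64p}.$$

We show that every ball $C=\{x\in B:\rho(x,x_0)\le u\}$ with $x_0\in B$ has at most $1/p$ points.

Let $z_i$ be the number of $x\in C$ with $|\rho_i(x)-\rho_i(x_0)|\le2u$. Markov's inequality gives $\frac1N\sum_iz_i\ge|C|/2$. On these $z_i$ points $\rho_i$ takes at most $4u+1$ values. By the Cauchy–Schwarz inequality, at least $z_i^2/(4u+1)$ pairs $(x,y)\in C^2$ therefore satisfy $\beta_i^Tx=\beta_i^Ty$. Averaging over $i$ and using (6), we obtain

$$\frac{|C|^2}{16u+4}\le|C|+p|C|^2.$$

Since $16u+4\le1/(2p)$, this implies $|C|\le1/p$. In particular $u<K$, because otherwise $C=B$ and $N\le|B|\le N/R$.

*Step 3.* Assign to $x\in B$ the vector $(I_{\{\rho_i(x)>k\}})_{i\le N,\,k\le K}\in\{0,1\}^{NK}$. The vectors of $x$ and $y$ differ in the fraction $\rho(x,y)/K$ of their coordinates.

Each coordinate has the form $I_{\{l(x)>0\}}$ with $l$ affine. For any affine $l_0,\dots,l_d$ on $\mathbb R^d$, some combination $\sum_i\lambda_il_i$ with at least one $\lambda_i>0$ is constant. The pattern "$l_i>0$ iff $\lambda_i>0$" forces the constant to be positive, and the pattern "$l_i>0$ iff $\lambda_i<0$" forces it to be nonpositive. So our set of vectors has VC dimension at most $d$.

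The balls of radius $u$ around a maximal subset of $B$ with mutual distances greater than $u$ cover $B$. Lemma 3.1 with $\epsilon=u/K$ and Step 2 give

$$N\le|B|\le\frac1p\,e(d+1)(128eKp)^d\le(1100K)^d(R/N)^{d-1},$$

where we used $e(d+1)\le3^d$ and $384e\le1100$. Hence $N^d\le(1100K)^{d+d(d-1)/2}=(1100K)^{d(d+1)/2}$. □

## 4 A general result on the choice among least squares estimates

The following is Theorem 1 of Mourtada et al. (2021), specialized to bounded responses.

**Lemma 4.1** *Let $|Y|\le L$ a.s. and $\phi:\mathbb R^d\to\mathbb R^D$. Let $\hat w$ be the minimizer of $\sum_{i=1}^k|w^T\phi(X_i)-Y_i|^2$ of minimal norm, and let $\hat f$ be $\hat w^T\phi$ truncated at $\pm L$. Then*

$$\mathbf E|\hat f(X)-Y|^2-\inf_w\mathbf E|w^T\phi(X)-Y|^2\le\frac{8L^2D}{k+1}.$$

We combine it with a standard argument for complexity regularization and sample splitting (cf. Barron 1991; Hamers and Kohler 2003). In this section all expectations are conditional on $X_1,\dots,X_{n_1}$, so the candidates are fixed. Their particular form plays no role. Let $\Sigma$ be the sum of $e^{-\Delta}$ over all candidates.

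**Theorem 4.1** *Let $n\ge3$, and let $(S,\Delta)$ be a candidate such that $m$ agrees on $G_S\cap\operatorname{supp}(X)$ with a function in $\mathcal F_S$. Then*

$$\mathbf E\int|m_n-m|^2d\mu\le\frac{32L^2}{n}\big(2D_S+(n_1+1)\mu(G_S^c)+\Delta+\log\Sigma\big).$$

*Proof* Write $\mathcal E(f)=\int|f-m|^2d\mu$. Apply Lemma 4.1 to the basis of $\mathcal F_S$ multiplied by $I_{G_S}$. All predictors in the lemma then vanish outside $G_S$, and one of them equals $m$ on $G_S\cap\operatorname{supp}(X)$. So its left side is $\mathbf E\int_{G_S}|m_{n,S}-m|^2d\mu$, and

$$\mathbf E\,\mathcal E(m_{n,S})\le\frac{8L^2D_S}{n_1+1}+4L^2\mu(G_S^c).\tag{7}$$

Now condition on the first $2n_1$ observations and put $n_2=n-2n_1$. For a fixed $f$ with $|f|\le L$ let

$$Z_f=|f(X)-Y|^2-|m(X)-Y|^2=(f-m)^2(X)-2(f-m)(X)\,(Y-m(X)).$$

With $v=(f-m)^2(X)/(8L^2)\in[0,1/2]$, Hoeffding's lemma gives

$$\mathbf E\{e^{-Z_f/(4L^2)}\,|\,X\}\le e^{-2v+v}\le1-\tfrac34v.$$

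Hence the average $\bar Z_f$ of $Z_f$ over the last $n_2$ observations satisfies

$$\mathbf E\exp\Big(\frac{n_2}{4L^2}\big(\tfrac38\mathcal E(f)-\bar Z_f\big)\Big)\le1.$$

Apply this to the estimate of each candidate, multiply by the candidate's $e^{-\Delta}$ and sum. Keep only the term of the selected candidate, whose weight we call $\hat\Delta$. Jensen's inequality yields

$$\tfrac38\mathbf E\,\mathcal E(m_n)\le\mathbf E\Big\{\bar Z_{m_n}+\frac{4L^2\hat\Delta}{n_2}\Big\}+\frac{4L^2\log\Sigma}{n_2}\le\mathcal E(m_{n,S})+\frac{4L^2(\Delta+\log\Sigma)}{n_2}.$$

The last step uses the minimality in (4) and $\mathbf E\bar Z_f=\mathcal E(f)$. Now integrate over the second part of the sample, and use (7), $n_1+1\ge n/3$ and $n_2\ge n/3$. □

## 5 Representation properties of networks and of sums of ridge functions

The first two lemmas show that there are few candidates, and that one of them represents $m$ exactly outside a set of small probability.

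**Lemma 5.1** *For every finite nonempty $A\subset\mathbb R^d$ and $k\in\mathbb N$ we have $|\mathcal W_k(A)|\le k^{2d}$. Consequently $\Sigma\le11$.*

*Proof* The only element of $\mathcal W_1(A)$ is the span of $A-A$. Let $k\ge2$, fix an ordering of $A$, and let $W\in\mathcal W_k(A)$. We build $W$ in at most $d$ steps, starting from $W_0=\{0\}$.

Given $W_i\subsetneq W$, list in order those points of $A$ which come first in their coset of $W_i$, and stop after $k+1$ entries. The list depends only on $W_i$. Two of its entries $x\ne y$ satisfy $x-y\in W$. If there are $k+1$ entries, this is the pigeonhole principle. Otherwise every point of $A$ is congruent modulo $W_i$ to an entry, and the claim follows because $W\setminus W_i$ contains an element of $A-A$. Put $W_{i+1}=W_i+\mathbb R(x-y)$.

Thus $W$ is determined by a word of length $d$ whose letters are pairs of list positions or a stop symbol. There are at most $(1+\binom{k+1}2)^d\le k^{2d}$ such words. Finally,

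$$\Sigma\le2+\sum_{t\ge0}e^{-t}\prod_{W\in\mathcal W(A)}\big(1+k(W,A)^{-2d-2}\big)\le2+\frac e{e-1}\exp\Big(\sum_{k\ge1}k^{-2}\Big)\le11.\qquad\square$$

For $\beta\in\mathbb R^d$ define

$$W(\beta,A)=\operatorname{span}\{x-y:\ x,y\in A,\ \beta^Tx=\beta^Ty\}\in\mathcal W(A).$$

This subspace is orthogonal to $\beta$, and $k(W(\beta,A),A)=|\beta^TA|$.

**Lemma 5.2** *Assume (1) on $\operatorname{supp}(X)$ with $|\operatorname{supp}(\beta_j^TX)|\le K_j$. Let $t\in\mathbb N_0$, $J=\{j:K_j>\max(t,1)\}$, $A=\{X_1,\dots,X_{n_1}\}$ and*

$$S=\mathcal W_t(A)\cup\{W(\beta_j,A):j\in J\}.$$

*Then a.s. $m$ agrees on $G_S\cap\operatorname{supp}(X)$ with a function in $\mathcal F_S$, and*

$$D_S\le r_d(t)+\sum_{j\in J}K_j,\qquad(n_1+1)\,\mathbf E\mu(G_S^c)\le r_d(t)+\sum_{j\in J}(K_j+d).$$

*Proof* If $K_j=1$, the $j$th term of (1) is constant on the support. For every other $j$ the subspace $W(\beta_j,A)$ belongs to $S$, and $m_j(\beta_j^Tx)$ is constant on its cosets. So on $G_S$ this term is a linear combination of $1$ and the neurons of $W(\beta_j,A)$. This proves the first assertion.

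The neurons of the subspaces in $\mathcal W_t(A)$ are ridge functions whose projections take at most $t$ values on $G_S$. Finitely many functions which are linearly independent on $G_S$ are so on a finite subset. By Theorem 3.1 these neurons and $1$ span a space of dimension at most $r_d(t)$. Each $j\in J$ adds fewer than $K_j$ neurons, which gives the bound on $D_S$.

For the last bound we use a leave-one-out argument (cf. Haussler et al. 1994). Write $G(A)$ for $G_S$ as a function of $A$. Let $A'=\{X_1,\dots,X_{n_1+1}\}$ and $A_i=\{X_l:l\le n_1+1,\ l\ne i\}$. By exchangeability,

$$(n_1+1)\,\mathbf E\mu(G_S^c)=\mathbf E\,|\{i\le n_1+1:X_i\notin G(A_i)\}|.$$

An index $i$ can be counted for one of two reasons.

First, $X_i\notin A_i+W$ for some $W\in\mathcal W_t(A_i)$. Then $A'$ meets at most $t+1$ cosets of $W$, and no other observation lies in the coset of $X_i$. A vector in $W^\perp$ which separates these cosets shows that $I_{\{X_i\}}\in V_{t+1}(A')$. These indicator functions are linearly independent for different such $i$. By Theorem 3.1 there are at most $r_d(t)$ of them.

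Second, $X_i\notin A_i+W(\beta_j,A_i)$ for some $j\in J$. For fixed $j$, mark one index for each value in $\beta_j^TA'$, and call these observations representatives. The differences between the observations and their representatives span $W(\beta_j,A')$. Mark at most $d$ further indices whose differences already span it. If $i$ is unmarked, then $W(\beta_j,A_i)=W(\beta_j,A')$ and the representative of $X_i$ lies in $A_i$, so $X_i\in A_i+W(\beta_j,A_i)$. Hence $j$ accounts for at most $K_j+d$ indices. □

The remaining two lemmas show that sums of ridge functions are rich. Call a function $f:B\to[-1,1]$ on a finite set $B\subset\mathbb R^d$ *admissible* if $f(x)=\sum_{j=1}^{d^*}f_j(\beta_j^Tx)$ on $B$, with $|f_j|\le1$ and $|\beta_j^TB|\le K_j$. Terms which we do not mention are given $\beta_j=0$ and $f_j=0$. Call $B$ *shattered* if every $f:B\to\{0,1\}$ is admissible. Clearly, any $\max_jK_j$ points on a line are shattered.

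The next proof stores labels in the binary digits of weights, a device known from lower bounds on VC dimensions (see, e.g., Bartlett et al. 1998).

**Lemma 5.3** *Under the assumptions of Theorem 2.2 there is a shattered set with at least $c\Phi$ points, where $c>0$ depends only on $s$.*

*Proof* Let $K_1\ge K_2\ge\cdots$ and $h=\lfloor d/3\rfloor$. Since $\Phi\le d^s(1+d)K_1$, a set of $K_1$ points on a line suffices if $d$ is bounded in terms of $s$. So assume $h\ge\max\{s,d/4\}$ and $2^h\ge d^s$. Then $r=\min\{d^*,\binom hs\}\ge d^*/(4s)^s$, and therefore

$$\Phi\le(4s)^s\sum_{j\le r}(K_j+d\log K_j).\tag{8}$$

*Step 1.* We give each ridge function its own part of the design. Choose different $u_1,\dots,u_r\in\{0,1\}^h$ with exactly $s$ ones each. Put $P_j=\lfloor(K_j-1)/(s+1)\rfloor\ge1$, so that $K_j\le2(s+1)P_j$.

Suppose that finite sets $Z_j\subset\mathbb R^{d-h}$ and vectors $\gamma_j\in\mathbb R^{d-h}$ satisfy $\gamma_j^TZ_{j'}\subseteq\{0,\dots,P_j\}$ for all $j,j'\le r$. Let $B=\{(u_j,z):j\le r,\ z\in Z_j\}$. Then for any $g_j:\{0,\dots,P_j\}\to\{0,1\}$ with $g_j(0)=0$, the function $(u_j,z)\mapsto g_j(\gamma_j^Tz)$ is admissible on $B$.

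To see this, take $\beta_j=(P_ju_j,\gamma_j)$. Then $\beta_j^TB\subseteq\{0,\dots,(s+1)P_j\}$ has at most $K_j$ elements. Put $f_j(sP_j+v)=g_j(v)$ for $v=0,\dots,P_j$ and $f_j=0$ elsewhere. For $j'\ne j$ we have $u_j^Tu_{j'}\le s-1$, so $\beta_j^T(u_{j'},z)\le sP_j$ and the $j$th term vanishes at $(u_{j'},z)$.

*Step 2.* Let $a_j=\lfloor\log_2P_j\rfloor$. If $a_1-a_j<h$, take $\gamma_j=e_{1+a_1-a_j}$ and $Z_j=\{v\gamma_j:v=1,\dots,2^{a_j}\}$. Otherwise take $\gamma_j=0$ and $Z_j=\emptyset$. By Step 1 the resulting set $B_1$ is shattered. The indices with $Z_j=\emptyset$ contribute at most $r2^{a_1-h}\le2^{a_1}$ to $\sum_j2^{a_j}$. Hence

$$|B_1|\ge\frac12\sum_{j\le r}2^{a_j}\ge\frac1{8(s+1)}\sum_{j\le r}K_j.$$

*Step 3.* Let $b_j$ be the largest $b\in\{1,\dots,h\}$ with $b2^b-1\le P_j$. Take

$$Z_j=\{(e_i,e_l):i\le b_j,\ l\le h\}\subset\mathbb R^h\times\mathbb R^h,$$

padded with zeros. Given labels $y_{jil}\in\{0,1\}$, put $w_{jl}=\sum_{i\le b_j}y_{jil}2^{i-1}$ and choose $\gamma_j$ such that

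$$\gamma_j^T(e_i,e_l)=(i-1)2^{b_j}I_{\{i\le b_j\}}+w_{jl}\in\{0,\dots,P_j\}\qquad(i,l\le h).$$

For $i\le b_j$ and $0\le w<2^{b_j}$ let $g_j((i-1)2^{b_j}+w)$ be the coefficient of $2^{i-1}$ in the binary expansion of $w$, and let $g_j=0$ elsewhere. Then $g_j(0)=0$ and the labels are reproduced. So Step 1 gives a shattered set $B_2$ with $|B_2|=h\sum_{j\le r}b_j$.

If $b_j<h$, then $P_j<(b_j+1)2^{b_j+1}\le8^{b_j}$, so $\log K_j\le b_j\log(16(s+1))$. If $b_j=h$, then $h\log K_j\le h^2+\log^2K_j\le hb_j+K_j$. Since $d\le4h$,

$$\sum_{j\le r}d\log K_j\le4\log(16(s+1))\,|B_2|+4\sum_{j\le r}K_j.$$

By (8) and Step 2, the larger of $B_1$ and $B_2$ has the required size. □

For very many ridge functions we use a higher-dimensional form of the unbalanced grid from incidence geometry (Elekes 2002). On it we construct nearly orthogonal ridge functions.

**Lemma 5.4** *Let $d\ge2$, let $M\in\mathbb N$ be even, and put $\tau=6d^2M^2$. Assume $\sum_{j:K_j>\tau}K_j\ge\tau^{(d+1)/2}$. Then there are a distribution $\mu$ with finite support $B$ and at least $\max\{4,\exp(32^{-d}M^{d+1})\}$ admissible functions on $B$ whose mutual distances in $L_2(\mu)$ are at least $\eta$. Here $\eta>0$ depends only on $d$.*

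*Proof* Put $\nu=d-1$ and $q=16M^2$.

*Step 1.* We define the design and the directions. For each $j$ with $K_j>\tau$, Bertrand's postulate provides a number $h_j$, equal to $1$ or prime, with

$$\tfrac12\min\{K_j/\tau,M^\nu\}<h_j\le\min\{K_j/\tau,M^\nu\}.$$

The ratios $K_j/\tau$ of these indices sum to at least $\tau^{\nu/2}\ge M^\nu$. So there is a set $J$ of them for which $H=\sum_{j\in J}h_j$ lies in $[M^\nu/2,\,2M^\nu]$.

Let $\mu$ be the distribution of $(U-U',Z)$, where $U,U'$ are uniform on $\{1,\dots,dM\}^\nu$, $Z$ is uniform on $\{0,\dots,q-1\}$, and all three are independent. For $j\in J$ let $\beta_j=(a_j,h_j)$, with $a_j\in\{1,\dots,h_jM\}^\nu$ to be chosen. On the support $B$ of $\mu$, $\beta_j^Tx$ is an integer between $-d^2h_jM^2$ and $d^2h_jM^2+h_j(q-1)$. Thus

$$|\beta_j^TB|\le h_j\tau\le K_j,\qquad|B|\le16(2d)^\nu M^{d+1}.\tag{9}$$

*Step 2.* We select frequencies. Put $Q_j=qh_j$. Let $\mathcal I$ be the set of pairs $(j,k)$ with $j\in J$ and $0\le k<Q_j$ such that

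$$1\le(k\bmod q)<q/2\quad\text{and}\quad\langle ku/Q_j\rangle\ge\frac1{16M}\quad(u=1,\dots,M).\tag{10}$$

The first condition holds for $(1/2-1/q)Q_j$ values of $k$. For fixed $u$ and $g=\gcd(u,Q_j)\le M$, the numbers $ku/Q_j$ run $g$ times through the multiples of $g/Q_j$ modulo $1$. So each $u$ excludes at most $Q_j/(8M)+M$ values of $k$, and all $u$ together exclude at most $3Q_j/16$. As $q\ge64$, we get $|\mathcal I|\ge qH/4$.

For $(j,k)\in\mathcal I$ let $\omega_{jk}\in[0,1)^\nu$ be $ka_j/Q_j$ modulo $1$. Give $(j,k)$ the *label* $(k\bmod q,\lfloor M\omega_{jk}\rfloor)$, where the integer part is taken componentwise. Choose the $a_j$ independently and uniformly. We fix $(j,k)$ and bound the expected number of other pairs $(j',k')\in\mathcal I$ with the same label. For each $j'$ at most $h_{j'}$ values of $k'$ have the right residue.

Let $j'\ne j$ and condition on $a_j$. As a component of $a_{j'}$ runs through $M$ consecutive integers, the corresponding component of $\omega_{j'k'}$ takes values with mutual distances at least $1/(16M)$, by (10). At most $16$ of them lie in a given half-open interval of length $1/M$. So the labels agree with probability at most $(16/M)^\nu$, and all $j'\ne j$ contribute at most $H(16/M)^\nu\le2\cdot16^\nu$.

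Let $j'=j$. Then $k'-k=lq$ with $0<|l|<h_j$, so $h_j$ is prime. Modulo $1$, the difference $\omega_{jk'}-\omega_{jk}=la_j/h_j$ has independent components which are uniform on the multiples of $1/h_j$. Since $h_j\le M^\nu$, these pairs contribute at most $h_j(2/M+1/h_j)^\nu\le3^\nu$.

As $1+3^\nu+2\cdot16^\nu\le3\cdot16^\nu$, we can fix the $a_j$ so that at most $3\cdot16^\nu|\mathcal I|$ elements of $\mathcal I^2$ have two equal labels. By the Cauchy–Schwarz inequality there are then at least $|\mathcal I|/(3\cdot16^\nu)$ different labels. Keep one pair for each label, and of these keep a largest class on which $\lfloor M\omega_{jk}\rfloor$ is constant modulo $2$. The resulting set $\mathcal I_0$ has cardinality

$$p\ge\frac{qH}{12\cdot32^\nu}\ge32^{-d}M^{d+1}.\tag{11}$$

*Step 3.* We prove near orthogonality. For $(j,k)\in\mathcal I_0$ and $x=(y,z)\in B$ put

$$\phi_{jk}(x)=\exp(2\pi\mathrm i\,k\beta_j^Tx/Q_j)=\exp\big(2\pi\mathrm i\,(\omega_{jk}^Ty+kz/q)\big).$$

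Averaging over $z$ and using (10) shows that $\int\phi_{jk}\phi_{j'k'}d\mu=0$ for all pairs, and that $\int\phi_{jk}\overline{\phi_{j'k'}}d\mu=0$ unless $k\equiv k'$ modulo $q$. If $k\equiv k'$, the latter integral equals $\prod_{i=1}^\nu F(\omega_{jk}^{(i)}-\omega_{j'k'}^{(i)})$, where

$$F(\alpha)=\Big|\frac1{dM}\sum_{u=1}^{dM}e^{2\pi\mathrm i\alpha u}\Big|^2\le\min\{1,(2dM\langle\alpha\rangle)^{-2}\}.$$

Fix $(j,k)$. Since $M$ is even, for each other pair with the same residue we can write

$$\lfloor M\omega_{j'k'}\rfloor-\lfloor M\omega_{jk}\rfloor\equiv2v\pmod M,\qquad v\in\mathbb Z^\nu\setminus\{0\},\quad|2v^{(i)}|\le M/2.$$

Different pairs give different $v$. If $v^{(i)}\ne0$, then $\langle\omega_{jk}^{(i)}-\omega_{j'k'}^{(i)}\rangle\ge(2|v^{(i)}|-1)/M\ge|v^{(i)}|/M$. Hence the off-diagonal entries in a row of the Gram matrix, which are nonnegative, sum to at most

$$\Big(1+2\sum_{u\ge1}\frac1{4d^2u^2}\Big)^\nu-1\le e^{\nu/d^2}-1<\frac12.$$

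The diagonal entries are $1$, so all eigenvalues are at least $1/2$. For $c\in\mathbb C^p$ put $\psi_c=\sum_{\mathcal I_0}c_{jk}\phi_{jk}$ and $f_c=\operatorname{Re}\psi_c$. Because $\int\psi_c^2d\mu=0$,

$$\int f_c^2\,d\mu=\frac12\int|\psi_c|^2d\mu\ge\frac14\|c\|^2.\tag{12}$$

*Step 4.* We enforce boundedness. We have $f_c(x)=\sum_{j\in J}f_{c,j}(\beta_j^Tx)$ with

$$f_{c,j}(w)=\operatorname{Re}\sum_{k:(j,k)\in\mathcal I_0}c_{jk}e^{2\pi\mathrm ikw/Q_j}.$$

Consider the linear functionals $c\mapsto f_c(x)$ for $x\in B$, and $c\mapsto f_{c,j}(w)$ for $j\in J$, $w\in\beta_j^TB$, on $\mathbb C^p=\mathbb R^{2p}$. Each has norm at most $\sqrt p$. By (9) and (11) there are at most $\kappa p$ of them, where $\kappa\ge1$ depends only on $d$. Let $C$ be the set on which all of them have absolute value at most $\sqrt{2\kappa p}$.

By Chebyshev's inequality each of these constraints has standard Gaussian measure at least $1-1/(2\kappa)\ge e^{-1/\kappa}$. Šidák (1967) proved that the standard Gaussian measure of a finite intersection of sets $\{c:|l(c)|\le b\}$, with $l$ linear, is at least the product of their measures. So $C$ has measure at least $e^{-p}$. A ball of radius $\sqrt p/6$ has measure at most

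$$(2\pi)^{-p}\,\frac{\pi^p(p/36)^p}{p!}\le(e/72)^p\le e^{-3p}.$$

Therefore $C$ contains at least $e^{2p}$ points with mutual distances at least $\sqrt p/6$. The corresponding functions $f_c/\sqrt{2\kappa p}$ are admissible. By (12) their mutual distances are at least $\eta=1/(12\sqrt{2\kappa})$. □

## 6 Proof of Theorems 2.1–2.3

*Proof of Theorem 2.1* The error never exceeds $4L^2$, and $r_d(t)\ge t+1$. So we may assume $n\ge3$ and $t\le n$. The family $S$ of Lemma 5.2 then belongs to a candidate (3). Since $2\log K\le K$, its weight satisfies

$$\Delta\le r_d(t)-1+\sum_{j\in J}(K_j+2d\log K_j).$$

Apply Theorem 4.1, integrate over $X_1,\dots,X_{n_1}$, and insert Lemmas 5.1 and 5.2. This gives

$$\mathbf E\int|m_n-m|^2d\mu\le\frac{32L^2}n\Big(4r_d(t)-1+\log11+\sum_{j\in J}(4K_j+d+2d\log K_j)\Big).$$

For $j\in J$ we have $K_j\ge2$, so $d\le2d\log K_j$. The bracket is thus at most six times the expression in braces in (5), and (5) follows.

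If $m$ is additive, take $S=\{e_1^\perp,\dots,e_d^\perp\}$ and $K=\sum_j|\operatorname{supp}(X^{(j)})|$. For arbitrary $m$ take $S=\{\{0\}\}$ and $K=|\operatorname{supp}(X)|$. In both cases the assumption of Theorem 4.1 holds, $D_S\le K$ and $\Delta=0$. In the leave-one-out count from the proof of Lemma 5.2, an index $i$ appears only if the value of some component of $X_i$, respectively of $X_i$ itself, occurs just once. Hence $(n_1+1)\mathbf E\mu(G_S^c)\le K$, and the error is at most $32L^2(3K+\log11)/n\le200L^2K/n$. □

*Proof of Theorems 2.2 and 2.3* The zero estimate shows $\mathcal R_n\le L^2$. In the setting of Theorem 2.2 we have $\Phi\ge3$, so for $t=0$ the bracket above is at most $3+\log11+4\Phi\le6\Phi$. This gives the upper bound there. The upper bound of Theorem 2.3 follows from (5), because $r_d(t)\le(2200t)^{(d+1)/2}$ for $t\ge1$ and $K_j+d\log K_j\le(d+1)K_j$.

For the lower bounds we use two standard facts (see Tsybakov 2009, Chap. 2).

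* Fano's inequality: if $N$ distributions have Kullback–Leibler divergence at most $\alpha$ from a common distribution, then every test between them has average error probability at least $1-(\alpha+\log2)/\log N$.
* The Varshamov–Gilbert bound: for $k\ge8$ there are at least $2^{k/8}$ vectors in $\{0,1\}^k$ with mutual Hamming distances at least $k/8$.

Suppose that $N\ge4$ admissible functions on the support of $\mu$ have mutual $L_2(\mu)$ distances at least $\eta$. Put $\epsilon^2=\min\{1,\log(N)/(4n)\}$. For each of these functions $f$, let $X$ have distribution $\mu$ and let $Y\in\{-L,L\}$ have conditional mean $\epsilon Lf(X)$. This distribution belongs to $\mathcal P$. Its divergence from the one with $f=0$ is at most the $\chi^2$ divergence $\epsilon^2\int f^2d\mu\le\epsilon^2$. So any test based on $n$ observations errs with average probability at least $1/4$. Applying this to the test which selects a regression function closest to a given estimate, we obtain

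$$\mathcal R_n\ge\frac14\Big(\frac{\epsilon L\eta}2\Big)^2\ge\frac{\eta^2L^2}{64}\min\Big\{1,\frac{\log N}n\Big\}.\tag{13}$$

The constant functions $\pm1,\pm1/3$ show that $\mathcal R_n\ge cL^2/n$ with an absolute constant $c>0$. If $B$ is shattered, then, for a possibly smaller absolute $c$,

$$\mathcal R_n\ge cL^2\min\{1,|B|/n\}.\tag{14}$$

For $|B|<16$ this follows from the preceding bound. For $|B|\ge16$ it follows from (13) and the Varshamov–Gilbert bound, with $\mu$ uniform on $B$ and $\eta^2=1/8$. Lemma 5.3 and (14) prove Theorem 2.2.

It remains to prove the lower bound of Theorem 2.3. For $d=1$ we have $\Psi\le\max_jK_j$, and (14) applies. Let $d\ge2$. If $\Psi<2(24d^2)^{(d+1)/2}$, the bound $cL^2/n$ suffices. Otherwise let $M\ge2$ be the largest even number for which $\tau=6d^2M^2$ satisfies $\tau^{(d+1)/2}\le\Psi/2$. By the definition of $\Psi$,

$$\sum_{j:K_j>\tau}K_j\ge\Psi-\tau^{(d+1)/2}\ge\tau^{(d+1)/2},$$

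so Lemma 5.4 applies. By the maximality of $M$ we have $\Psi\le2(24d^2)^{(d+1)/2}M^{d+1}$. Inserting the functions of Lemma 5.4 into (13) completes the proof. □

## References

Alon, N., Solymosi, J. (2021). Rank of matrices with entries from a multiplicative group. arXiv:2109.00618.

Barron, A.R. (1991). Complexity regularization with application to artificial neural networks. In G. Roussas (Ed.), *Nonparametric functional estimation and related topics* (pp. 561–576). Dordrecht: Kluwer.

Bartlett, P.L., Maiorov, V., Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, *10*, 2159–2173.

Bauer, B., Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics*, *47*, 2261–2285.

Biau, G. (2026). Nonparametric regression on fixed-cardinality subsets: minimax risk and random-design effects. arXiv:2609.15592.

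Braun, A., Kohler, M., Walk, H. (2019). On the rate of convergence of a neural network regression estimate learned by gradient descent. Preprint, TU Darmstadt.

Chazelle, B., Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, *4*, 467–489.

Elekes, G. (2002). Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and his mathematics II* (pp. 241–290). Budapest: János Bolyai Mathematical Society.

Forster, J., Warmuth, M.K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, *64*, 76–102.

Friedman, J.H., Stuetzle, W. (1981). Projection pursuit regression. *Journal of the American Statistical Association*, *76*, 817–823.

Hamers, M., Kohler, M. (2003). A bound on the expected maximal deviation of averages from their means. *Statistics & Probability Letters*, *62*, 137–144.

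Hamers, M., Kohler, M. (2004). How well can a regression function be estimated if the distribution of the (random) design is concentrated on a finite set? *Journal of Statistical Planning and Inference*, *123*, 377–394.

Hamers, M., Kohler, M. (2006). Nonasymptotic bounds on the $L_2$ error of neural network regression estimates. *Annals of the Institute of Statistical Mathematics*, *58*, 131–151.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, *69*, 217–232.

Haussler, D., Littlestone, N., Warmuth, M.K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, *115*, 248–292.

Kohler, M., Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, *49*, 2231–2249.

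Mourtada, J., Vaškevičius, T., Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning*, *4*, 253–292. Theorem numbering as in arXiv:2102.12919.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, *48*, 1875–1897.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, *62*, 626–633.

Solymosi, J., Vu, V.H. (2008). Near optimal bounds for the Erdős distinct distances problem in high dimensions. *Combinatorica*, *28*, 113–125.

Stone, C.J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*, *13*, 689–705.

Tsybakov, A.B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
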